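# The Adaptive Precision Trapping Method

Claude

*Autonomous unpublished manuscript*

## The Work Needed to Find Stationary Points with an Inexact Oracle

**Abstract** Suppose that a smooth nonconvex function on $\mathbb R^d$ and its gradient can be approximated with errors of order $n^{-\alpha}$ and $n^{-\mu}$ at effort $n$, where $\mu\ge\alpha/2$. The Adaptive Sampling Gradient Method finds an $\epsilon$-stationary point with total effort arbitrarily close to $\mathcal O(\epsilon^{-2-1/\mu})$. For fixed $d$, we lower the exponent to
$$E=\min\Big\{2+\frac1\mu,\ \max\Big\{d-1,\ \frac{2+1/\mu}{1+\alpha}\Big\}\Big\}.$$
Our method needs only an upper bound on curvature. Under that hypothesis $E$ is the optimal deterministic exponent for every $d$, $\alpha$ and $\mu$. When $d\ge3+1/\mu$, where the formula gives no gain, we determine the strictly smaller optimal exponent for functions with a bounded level set. For Lipschitz gradients, $E$ remains optimal in low dimension. At the derivative-free threshold $d=3+2/\alpha$, however, a topological argument yields a polynomially faster method.

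**Keywords** Inexact Oracle · Work Complexity · Stationary Points · Lower Bounds

## 1 INTRODUCTION

We seek an $\epsilon$-stationary point, that is, a point with $\|\nabla f(x)\|\le\epsilon$, for the problem
$$\underset{x\in\mathbb R^d}{\text{minimize}}\ f(x),\tag{P}$$
where $f$ is bounded below. An oracle called at $x$ with integer effort $n\ge n_0$ returns deterministic approximates satisfying
$$n^\alpha|f(n;x)-f(x)|\le M_0\Gamma(x),\tag{FE}$$
$$n^\mu\|g(n;x)-\nabla f(x)\|\le M_0\Gamma(x).\tag{GE}$$
The rates $\alpha,\mu>0$ and the continuous function $\Gamma\ge1$ are known, while $M_0$ and $n_0$ need not be. The *work* of a method is the sum of the efforts of its calls.

This is the model of Hashemi, Pasupathy and Taaffe [8]. Their Theorem 1 gives the Adaptive Sampling Gradient Method (ASGM) a work exponent arbitrarily close to $2+1/\mu$ when $\nabla f$ is Lipschitz. That bound multiplies $\epsilon^{-2}$ iterations by the cost of one accurate gradient. We study when this product can be avoided.

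### 1.1 Terminology, Notation, and Convention

The class $C^{1,1}_L$ consists of functions with an $L$-Lipschitz gradient. The larger class $\mathcal U_L$ consists of continuously differentiable functions with
$$f(y)\le f(x)+\nabla f(x)^T(y-x)+\tfrac L2\|y-x\|^2\quad\text{for all }x,y.\tag{1}$$

An instance is *normalized* if $L=1$, $f(0)-\inf f\le1$, and (FE) and (GE) hold for all $n\ge1$ with right-hand side 1. We consider three sets of normalized instances:

- $\mathcal U$, those with $f\in\mathcal U_1$;
- $\mathcal C\subset\mathcal U$, those with $f\in C_1^{1,1}$;
- $\mathcal B\subset\mathcal U$, those with $f>f(0)$ outside $(-1,1)^d$.

For such a set $\mathcal A$, let $W(\mathcal A,\epsilon)$ be the least worst-case work of a deterministic method that always returns an $\epsilon$-stationary point. Throughout,
$$a=1/\alpha,\qquad b=\min\{1/\mu,\,2/\alpha\},\qquad p=2+b,\qquad m=d-1.$$
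When $b=2a$, our methods never use $g$, so the derivative-free case is included.

We take $\epsilon$ small. Constants may depend on $d,\alpha,\mu$, and a tilde hides logarithmic factors. Boxes are closed and axis-parallel, and $\mathbb B(x,r)$ is a closed Euclidean ball.

### 1.2 Related Literature

Costly accuracy is also studied for stochastic methods with controllable bias [10], for accuracy schedules [14], and for randomized multilevel methods on convex problems [13]. We know of no earlier determination of the fixed-dimension work exponent under (FE) and (GE).

Much more is known for exact oracles. Gradient descent is optimal in high dimension [3]. In fixed dimension, Ou, Paudice and Wang [12] prove that its exponent 2 is optimal for deterministic methods when $d\ge4$ and for randomized methods when $d\ge6$; see also [16]. Following Vavasis [15], Bubeck and Mikulincer [2] introduced gradient flow trapping and the cut-and-flow method. Hollender and Zampetakis [9] developed a parallel trap that uses $\mathcal O(\epsilon^{-(d-1)})$ exact values on $\mathbb R^d$, $d\ge2$. Charging each of these values for accuracy $\epsilon^2$ gives the exponent $d-1+2/\alpha$. In the derivative-free case, our result replaces this sum by a maximum.

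We borrow the two-section geometry of Algorithm 1 from [2, 9] and the outer loop of Theorem 2 from [2]. Our penalties resemble recursive regularization [1], and the allocation of effort across scales follows the multilevel principle [6]. Separators were used for discrete local search in [11]. Theorem 4 adapts the constant-gradient adversary of [4]. Theorem 5 extends a descending path between blocks of queries, as [12] does, through a game reminiscent of Conway's angel problem [5].

### 1.3 Summary of the Proposed Algorithm and Main Results

The Adaptive Precision Trapping Method (APTM) shrinks a box around a stationary point by approximately minimizing over cross sections. A large section needs many points but little accuracy, and a small one needs the reverse. When gradients are cheaper than values, APTM obtains most value differences by integrating gradients along a tree.

Define
$$E=\min\Big\{p,\max\Big\{m,\frac p{1+\alpha}\Big\}\Big\},\qquad E_B=p-\frac{2p}{m+p}.$$
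We prove the following.

1. $W(\mathcal U,\epsilon)=\tilde\Theta(\epsilon^{-E})$ for all $d,\alpha,\mu$ (Theorems 1, 4 and 5). This beats ASGM's exponent whenever $d<3+b$.
2. $W(\mathcal B,\epsilon)=\tilde\Theta(\epsilon^{-E_B})$ for all $d\ge3+b$ (Theorems 2 and 5). A bounded level set thus gives a strict improvement in every remaining dimension.
3. $W(\mathcal C,\epsilon)=\tilde\Theta(\epsilon^{-E})$ if $m\le p/(1+\alpha)$ or $d=2$ (Theorems 1 and 4).
4. If $d=3+2/\alpha$ and $b=2/\alpha$, then $W(\mathcal C,\epsilon)=\mathcal O(\epsilon^{-p+\kappa})$ for some $\kappa>0$ (Theorem 3).

Corollary 1 removes the need to know the normalizing constants in Theorems 1 and 2.

### 1.4 Paper Organization

Section 2 gives examples, and Section 3 develops the search over one section. Section 4 presents the methods and their work bounds. Section 5 proves the lower bounds, and Section 6 concludes.

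## 2 Motivating Contexts

The main example is an objective with few decision variables that is defined by an expensive integral, such as the scheduling problem in [8]. Quasi-Monte Carlo typically gives $\alpha$ close to 1. If the integrand can be differentiated and integrated in the same way, $\mu$ is also close to 1. Rougher integrands give smaller rates. Table 1 lists the resulting exponents.

**Table 1** Work exponents.

| Oracle | ASGM | $E$, when smaller | $E_B$ in the other dimensions |
|---|---|---|---|
| $\alpha=\mu=1$ | 3 | $3/2$ for $d\le2$; 2 for $d=3$ | $3-6/(d+2)$ |
| $\alpha=1$, values only | 4 | 2 for $d\le3$; 3 for $d=4$ | $4-8/(d+3)$ |
| $\alpha=1/2$, values only | 6 | 4 for $d\le5$; 5 for $d=6$ | $6-12/(d+5)$ |

## 3 The Increment Approximator and Section Search

In this section the instance belongs to $\mathcal U$, and $F\in\mathcal U_2$ is the sum of $f$ and a known function. A pair $(B,x)$ is a *trap* for $F$ if $B$ is a box, $x\in B$, and $F>F(x)$ on $\partial B$. A path from $x$ along which $F\le F(x)$ cannot leave $B$.

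**Lemma 1** *Let $(B,x)$ be a trap for $F$.*

*(i) If $y\in B$ and $F(y)\le F(x)$, then $\|\nabla F(y)\|\le\operatorname{diam}B$.*

*(ii) Suppose $F=f$. With work $\mathcal O(\epsilon^{-b})$, one can either certify $\|\nabla f(x)\|\le\epsilon$ or find $x'\in B$ with $f(x')\le f(x)-\epsilon^2/(8d)$. This also holds for $B=\mathbb R^d$.*

*Proof* For (i), suppose $\nabla F(y)\ne0$ and follow the negative gradient ray from $y$ until it meets $\partial B$, at distance $t$. Then (1) gives $0<-t\|\nabla F(y)\|+t^2$.

For (ii), first let $b<2a$. Compute a gradient approximate $g$ with error at most $\epsilon/4$, and certify if $\|g\|\le3\epsilon/4$. Otherwise
$$f(x-tg/\|g\|)\le f(x)-t\epsilon/2+t^2/2\qquad(t\ge0).$$
The step $t=\epsilon/2$ therefore stays in $B$ and gains $\epsilon^2/8$.

If $b=2a$, put $h=\epsilon/\sqrt d$. Evaluate $f$ to accuracy $h^2/16$ at $x$ and at those points $x\pm he_i$ that lie in $B$. Accept any observed decrease of at least $h^2/4$, for which the true decrease is at least $h^2/8$. If $\|\nabla f(x)\|>\epsilon$, some partial derivative exceeds $h$ in magnitude. By (1), the corresponding step stays in $B$ and gains at least $h^2/2$, so it is acceptable. Hence we may certify if no step is acceptable. □

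We call the operation in (ii) a *descent step*. The next lemma bounds an increment of $F$ using gradients alone.

**Lemma 2** *Suppose $b=1/\mu$, $\|z-y\|\le\ell$ and $0<\tau\le\min\{1,\ell^2\}$. Put $\phi(t)=F(y+t(z-y))$. With work $\mathcal O(\ell^p\tau^{-1-b})$, one can compute a number $U\ge F(z)-F(y)$. If $\phi'(0)-\phi'(1)\le4\ell^2$, then also $U\le F(z)-F(y)+8\tau$.*

*Proof* Let $k=\lceil\ell^2/\tau\rceil$ and $A=k^{-1}\sum_{i=0}^{k-1}\phi'(i/k)$. Applying (1) in both directions on each subinterval gives
$$A-\frac{\phi'(0)-\phi'(1)}k-\tau\le\phi(1)-\phi(0)\le A+\tau.$$
Approximate $A$ within $\tau$ using $k$ gradients, each at effort $\lceil(\ell/\tau)^b\rceil$. Add $2\tau$ to obtain $U$. □

**Lemma 3 (Section Search)** *Let $(B,x)$ be a trap for $F$ with $\operatorname{diam}B\le D$. Let $S$ be a section through the interior of $B$, perpendicular to a coordinate axis, and let $0<\sigma\le\min\{1,D^2\}$. One can find $x'\in B$ with*
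$$F(x')\le\min\{F(x),\ \min\nolimits_SF+3\sigma\}.\tag{2}$$
*Put $W_g=D^p\sigma^{-1-b}$ and $W_f=\sigma^{-a}$. Up to a constant and a power of $\log(2D^2/\sigma)$, the work is at most*
$$\begin{cases}W_g^{m/p}\min\{W_g,W_f\}^{1-m/p},&m\le p,\\ (D/\sqrt\sigma)^m\sigma^{-b/2},&m\ge p.\end{cases}\tag{3}$$

*Proof* Fix $\ell\in[\sqrt\sigma,D]$, and divide $S$ into $\lceil D/\ell\rceil^m$ congruent patches of diameter at most $\ell$. We select one candidate in each patch and then test the candidates in turn.

*Selection.* Repeatedly halve all sides of the patch. Cells at depth $i$ have diameter at most $\ell_i=2^{-i}\ell$. Stop at the first depth $I$ with $\ell_I^2\le\sigma$. Join the center of each cell at depth $i<I$ to the centers of its children, and apply Lemma 2 to these edges with length bound $\ell_i$ and $\tau=\sigma/(8I)$. The candidate is the leaf center with the smallest sum of the numbers $U$ along its path from the root. No call is needed if $I=0$. Otherwise the work per patch is
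$$\tilde{\mathcal O}\Big(\sum_{i<I}2^{mi}\ell_i^p\sigma^{-1-b}\Big)=\tilde{\mathcal O}\big((\ell/\sqrt\sigma)^{\max\{m,p\}}\sigma^{-b/2}\big).\tag{4}$$

Suppose a minimizer $y^*$ of $F$ on $S$ satisfies $F(y^*)<F(x)$. Then $y^*\notin\partial B$, so the gradient along $S$ vanishes there. By (1), on a depth-$i$ cell containing $y^*$,
$$0\le F-F(y^*)\le\ell_i^2.$$
Parametrize an edge from this cell's center to a child's center as in Lemma 2. The points with parameters $-1$ and $2$ still lie in the cell. Thus (1) yields
$$\phi'(0)\le\phi(0)-\phi(-1)+\ell_i^2\le2\ell_i^2,\qquad-\phi'(1)\le\phi(1)-\phi(2)+\ell_i^2\le2\ell_i^2.$$
Consequently the path sum to a leaf containing $y^*$ exceeds the true increment by at most $\sigma$. Every path sum is an upper bound on its own increment. The candidate in this patch therefore has value at most $F(y^*)+2\sigma$.

*Testing.* We replace the current point $x$ by a candidate $y$ if it passes a test. The test must accept when $F(y)\le F(x)-\sigma$ and reject when $F(y)>F(x)$. Either of the following will do.

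- The *value test* computes both values within $\sigma/4$ and accepts an observed decrease of at least $\sigma/2$. It costs $\mathcal O(W_f)$.
- The *gradient test* applies Lemma 2 from $x$ to $y$, with length bound $D$ and $\tau=\sigma/8$, and accepts if $U\le0$. It costs $\mathcal O(W_g)$. When $F(y)\le F(x)$, Lemma 1(i) supplies the required bound on $\phi'(0)-\phi'(1)$.

The current value never increases, so (2) follows.

*Choice of $\ell$.* If $b=2a$, take $\ell=\sqrt\sigma$ and use value tests. The work is $\mathcal O((D/\sqrt\sigma)^m\sigma^{-b/2})$, which agrees with both lines of (3).

Now let $b<2a$. If $m\ge p$ or $W_g\le W_f$, take $\ell=D$ and use the gradient test, so that (4) gives (3). Otherwise choose $\ell$ with $\ell^p\sigma^{-1-b}=W_f$. It lies in $[\sqrt\sigma,D]$ because $\sigma^{-b/2}\le W_f<W_g$. With value tests, each of the $\mathcal O((W_g/W_f)^{m/p})$ patches costs $\tilde{\mathcal O}(W_f)$. □

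## 4 The Adaptive Precision Trapping Method (APTM)

After a section search, the section may still contain points slightly below the current value. APTM adds a small quadratic penalty that lifts the section above this value, so that it can become a face of the next trap.

**Algorithm 1 (APTM)**

**Initialize:** Set $r_0=32\sqrt d/\epsilon$, $B=[-r_0/2,r_0/2]^d$, $x=0$,
$$F(z)=f(z)+8\|z\|^2/r_0^2,\qquad J=d\lceil\log_{3/2}(128d/\epsilon^2)\rceil.$$

**While** a longest side of $B$ has length $r>\epsilon/(4\sqrt d)$:

1. Set $D=\sqrt d\,r$ and $\sigma=\epsilon r/(2304\sqrt d\,J)$.
2. Update $x$ by Lemma 3 on each of the two sections that trisect this side.
3. Remove an outer third of $B$ whose distance from $x$ is at least $r/6$.
4. Add $144\sigma\|z-x\|^2/r^2$ to $F(z)$.

**Return** $x$.

### 4.1 Work Complexity when $f\in\mathcal U_L$

**Theorem 1** *For all $d\ge1$ and $\alpha,\mu>0$, we have $W(\mathcal U,\epsilon)=\tilde{\mathcal O}(\epsilon^{-E})$.*

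*Proof* If $m\ge p$, then $\mathcal O(\epsilon^{-2})$ descent steps suffice. Assume $m<p$ and run Algorithm 1. Every $d$ iterations shrink all sides by the factor $2/3$, so there are at most $J$ iterations.

The initial penalty has Hessian norm at most $1/2$ and gradient norm at most $\epsilon/4$ on $B$. Each later penalty has Hessian norm at most $1/(2J)$ and gradient norm at most $\epsilon/(8J)$ on the current box. Thus $F\in\mathcal U_2$ throughout. Also $\sigma\le\min\{1,D^2\}$, as Lemma 3 requires.

Initially $(B,x)$ is a trap, since the penalty is at least 2 on $\partial B$. After step 3, the new face satisfies $F\ge F(x)-3\sigma$. Step 4 raises this face by at least $4\sigma$, leaves $F(x)$ unchanged, and lowers no value. Hence $(B,x)$ remains a trap. At termination, Lemma 1(i) gives
$$\|\nabla f(x)\|\le\epsilon/4+\epsilon/4+\epsilon/8<\epsilon.$$

In each iteration, $W_g=\sigma(D/\sigma)^p=\tilde{\mathcal O}(\sigma\epsilon^{-p})$. Put $\sigma_*=\epsilon^{p/(1+a)}$, so that
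$$\sigma_*\epsilon^{-p}=\sigma_*^{-a}=\epsilon^{-p/(1+\alpha)}.\tag{5}$$
If $\sigma\le\sigma_*$, the bound (3) is at most $W_g=\tilde{\mathcal O}(\epsilon^{-p/(1+\alpha)})$. If $\sigma_*\le\sigma\le1$, it is
$$\tilde{\mathcal O}\big((\sigma\epsilon^{-p})^{m/p}\sigma^{-a(1-m/p)}\big).$$
This monomial in $\sigma$ is largest at an endpoint, where it equals $\epsilon^{-p/(1+\alpha)}$ or $\epsilon^{-m}$. Summing over the iterations completes the proof. □

### 4.2 Work Complexity when a Level Set is Bounded

**Theorem 2** *If $m\ge p$, then $W(\mathcal B,\epsilon)=\tilde{\mathcal O}(\epsilon^{-E_B})$.*

*Proof* Start from the trap $([-1,1]^d,0)$ for $f$, and set $\sigma=\epsilon^{2p/(m+p)}\ge\epsilon^2$. While $(\operatorname{diam}B)^2\ge\sigma$, apply Lemma 3 to the section $S$ bisecting a longest side. Then take $\lfloor24d\sigma/\epsilon^2\rfloor+1$ descent steps. Unless stationarity is certified, we now have $f(x)<\min_Sf$. The half of $B$ containing $x$ is therefore a trap, and we keep it.

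After $\mathcal O(\log(1/\epsilon))$ iterations, $(\operatorname{diam}B)^2<\sigma$. A minimizer of $f$ on $B$ is interior, so (1) gives $f(x)-\min_Bf\le\sigma/2$. Another $\mathcal O(\sigma/\epsilon^2)$ descent steps suffice. The total work is
$$\tilde{\mathcal O}(\sigma^{-(m+b)/2}+\sigma\epsilon^{-p})=\tilde{\mathcal O}(\epsilon^{-E_B}).\qquad\square$$

The guarantee in [8] concerns a single run with unknown error constants, and its proof bounds the scaling function along the iterates. Our bounds can be stated in the same form.

**Corollary 1** *Let $f\in\mathcal U_L$ be bounded below, and let (FE) and (GE) hold. Suppose that either (i) $\Gamma$ is bounded or (ii) $\{f\le f(0)\}$ is bounded. Set $E'=E_B$ in case (ii) with $m\ge p$, and $E'=E$ otherwise. Without knowing $L$, $M_0$, $n_0$, $\inf f$ or the size of the level set, one can maintain a solution $x_w^*$ after work $w$ such that*
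$$\sup_w\ w\,\|\nabla f(x_w^*)\|^{E'+\delta}<\infty\qquad\text{for every }\delta>0.$$

*Proof* In case (i), put $\rho_j=1$. In case (ii), let $\rho_j$ be the largest positive integer at most $j$ for which $\Gamma\le j$ on $[-\rho_j,\rho_j]^d$, or 1 if there is none. In that case $\rho_j\to\infty$.

For $j=1,2,\ldots$, run the relevant method on $j^{-3}f(\rho_j\,\cdot)$ with $\epsilon=2^{-j}$. Abort before the requested efforts exceed its work bound, and raise each requested effort to at least $j$. In case (ii) with $m<p$, start Algorithm 1 from $([-1,1]^d,0)$ without the initial penalty. This leaves its analysis valid and keeps all queries in the cube.

For large $j$, the normalized bounds hold wherever they are used. The rescaled output of run $j$ then satisfies $\|\nabla f\|\le j^32^{-j}$. The work through run $j+1$ is at most $2^{jE'}j^{\mathcal O(1)}$. Let $x_w^*$ be the output of the latest completed run, initially 0. □

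### 4.3 Work Complexity when $f\in C_L^{1,1}$ at the Threshold Dimension

In the derivative-free case, Theorem 1 gives no gain at $d=3+2/\alpha$, and Theorem 5 will show that none is possible on $\mathcal U$. A Lipschitz gradient changes this. The reason is that, away from stationary points, a sublevel set that avoids the codimension-two faces of a lattice is connected like a tree.

For this subsection, fix $d\ge4$ and $2a=d-3$. Let $F\in C_1^{1,1}$, and suppose a value of $F$ with accuracy $\tau$ costs $\mathcal O(\tau^{-a})$ *units*.

**Lemma 4** *There is $\kappa_0\in(0,1)$ with the following property. If $s$ is large and $\|\nabla F\|>2+4\sqrt d$ on $\mathbb B(x_0,s^2)$, then one can find $x$ with $F(x)\le F(x_0)-s/2$ using $\mathcal O(s^{1-\kappa_0})$ units.*

*Proof* Put
$$\sigma=s^{1-1/(20d)},\qquad r=s^{4/5},\qquad R=s^{7/9},\qquad\psi(z)=\sqrt{1+\|z\|^2}-1.$$
We work with functions $G$ obtained by adding at most two translates of $\psi$ to $F$. Each belongs to $C_3^{1,1}$ and satisfies $\|\nabla G\|>4\sqrt d$ on the ball. We use three operations.

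- *Unit step.* Some signed unit coordinate step lowers $G$ by more than $5/2$, and $G$ does not exceed its starting value along that step. Values with accuracy $1/4$ thus identify a step that gains at least 1. This costs $\mathcal O(1)$ units.
- *Surrogate.* On a $j$-dimensional box with sides of order $\ell\ge\sqrt\tau$, interpolate multilinearly from values of accuracy $\tau/2$. A grid spacing equal to a small multiple of $\sqrt\tau$ gives a continuous function within $\tau$ of $G$. This costs $\mathcal O((\ell/\sqrt\tau)^j\tau^{-a})$ units.
- *Undercutting a set $T$.* Given such a surrogate on $T$, pick a point of $T$ whose surrogate value is within $\tau$ of the infimum. Apply the value test with tolerance $\tau$. The current point $y$ now satisfies $G(y)\le\inf_TG+4\tau$. After $10\lceil\tau\rceil$ unit steps, $G(y)\le\inf_TG-6\tau$. If $T$ is empty, do nothing.

*The outer procedure.* Tile $\mathbb R^d$ by lattice cubes of side $R$. Let $\Sigma$ be the union of the $(d-2)$-faces of the cubes that meet $\mathbb B(x_0,2s)$. Set $F_1=F+\psi(\cdot-x_0)$, and undercut $\Sigma$ for $F_1$ with $\tau=\sigma$, starting from $x_0$.

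Next perform up to $\lceil s/r\rceil$ *rounds*, each lowering $F_1$ by at least $r-1$. Stop early if the current point is farther than $s$ from $x_0$. Since $F_1$ never increases and $\psi(z)\ge\max\{0,\|z\|-1\}$, either outcome lowers $F$ by at least $s/2$.

Consider a round starting at $x$. Choose a box $C\supset\mathbb B(x,3r)$ made of lattice cubes, with diameter $D=\mathcal O(r)$. Then $C\subset\mathbb B(x_0,2s)$, and the open set
$$\Omega=\{z:F_1(z)<F_1(x)+5\sigma\}$$
is disjoint from $\Sigma$.

*Claim.* For each open $Z\subset\Omega\cap\operatorname{int}C$, there is a lattice cube $Q\subset C$ such that every component of $Z\setminus Q$ has at most half the volume of $Z$.

To prove the claim, follow the flow of $-\nabla F_1/\|\nabla F_1\|$ from any point of $C$. The starting value is at most $F_1(x)+D\|\nabla F_1(x)\|+D^2$. Until time $D$, the value falls at rate at least $\|\nabla F_1(x)\|-4D$, and afterward at rate at least 1. By time $D+5D^2=o(s^2)$, the flow has carried all of $C$ into $\Omega$ without leaving $\mathbb B(x_0,s^2)$. It keeps points of $\Omega\cap C$ in $\Omega$. As $C$ is convex, every loop in $\Omega\cap C$ is contractible in $\Omega$.

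Form a graph whose vertices are the components of $\Omega\cap\operatorname{int}Q$, over all lattice cubes $Q\subset C$. Its edges are the components of the intersections of $\Omega$ with facets shared by two such cubes. Each edge borders exactly one vertex on each side. Since $\Omega$ misses $\Sigma$, each edge is a hypersurface without boundary that is closed in $\Omega$.

A cycle in this graph would give a loop in $\Omega\cap C$ crossing some edge exactly once, transversally. The mod 2 intersection number of a loop with such a hypersurface is invariant under homotopy in $\Omega$ [7, Chapter 2], so this is impossible. The graph is therefore a countable forest.

Weight each vertex by the volume of its intersection with $Z$. Some vertex has the property that its removal leaves no component with more than half the total weight. Indeed, a walk that repeatedly steps into such a heavy component never backtracks, and it must stop because the weights are summable. The cube containing this vertex proves the claim.

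*Carrying out a round.* Build a surrogate $\hat F_1$ on $C$ with accuracy $\sigma$, and set
$$Z=\{z\in\operatorname{int}C:\hat F_1(z)<\hat F_1(x)+3\sigma\},\qquad F_2=F_1+\psi(\cdot-x),\qquad y=x.$$
Then $Z\subset\Omega$, and the following invariant holds:
$$y\in Z,\qquad F_2(y)\le F_2(x),\qquad F_2>F_2(y)\ \text{ on }\partial Z\setminus\partial C.\tag{6}$$
The round ends as soon as $\|y-x\|\ge r$, which gives $F_1(y)\le F_1(x)-r+1$.

Until then, choose $Q$ as in the claim. This needs no oracle call because $Z$ is known. Build a surrogate for $F_2$ on $\partial Q$ with accuracy $R$, and undercut $Z\cap\partial Q$, allowing only unit steps that end in $Z$. By (6), the descending coordinate step is always allowed. Replace $Z$ by the component of $Z\setminus\partial Q$ containing $y$, and repeat. This preserves (6).

The new $Z$ cannot lie inside $Q$. If it did, its closure would miss $\partial C$, and (6) would give a stationary point of $F_2$. Hence each repetition at least halves the volume of $Z$. On the other hand, (1) shows that $F_2\le F_2(y)$ on the unit ball centered at $y-\nabla F_2(y)/\|\nabla F_2(y)\|$. By (6), that ball lies in $Z$. So the round ends after $\mathcal O(\log s)$ repetitions.

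*Cost.* Using $2a=d-3$, the costs in units are bounded, up to constants, as follows.

| Operation | Cost |
|---|---|
| Surrogate on $\Sigma$ | $s^dR^{-2}\sigma^{-(d-5/2)}\le s^{17/18+1/20}$ |
| Undercutting $\Sigma$ | $\sigma=s^{1-1/(20d)}$ |
| All surrogates on boxes $C$ | $s\,r^{d-1}\sigma^{-(d-3/2)}\le s^{19/20}$ |
| All operations on sets $\partial Q$ | $(s/r)R\log s=s^{44/45}\log s$ |

Every exponent is below 1. □

**Theorem 3** *For each $d\ge4$ there is $\kappa>0$ such that, whenever $2/\alpha\le d-3+\kappa$,*
$$W(\mathcal C,\epsilon)=\mathcal O(\epsilon^{-(d-1)+\kappa}).$$
*The method uses only function approximates.*

*Proof* First let $2a=d-3$. Put $F(z)=\rho^{-2}f(\rho z)$, where $\rho=\epsilon/K$ and $K$ is a large constant. The initial gap of $F$ is at most $N=\rho^{-2}$, and one unit corresponds to work $N^a$. Let $s=N^{1/(4d)}$.

Run the procedure of Lemma 4 from the current point $x_0$. Abort if an instruction cannot be carried out or the cost bound is exceeded. Accept its output if values of accuracy 1 show a decrease of at least $s/3$, and then repeat. There are $\mathcal O(N/s)$ accepted outputs.

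An abort or a rejection implies that $\|\nabla F\|\le2+4\sqrt d$ somewhere in $\mathbb B(x_0,s^2)$. Compute unit-step forward differences, from values of accuracy 1, on a unit grid covering that ball. The grid point with the smallest approximate gradient has $\|\nabla F\|=\mathcal O(1)$. For large $K$, it rescales to an $\epsilon$-stationary point of $f$.

The total work is
$$\mathcal O\big(N^a(Ns^{-\kappa_0}+s^{2d})\big)=\mathcal O\big(\epsilon^{-(d-1)+\kappa_0/(2d)}\big).$$
Every requested tolerance for $f$ is at least a constant times $\epsilon^2$. Increasing $2a$ by at most $\kappa$ therefore multiplies the work by $\mathcal O(\epsilon^{-\kappa})$, and decreasing $a$ cannot increase it. Take $\kappa=\kappa_0/(4d)$. □

For example, when $d=5$ and $\alpha$ is close to 1, the derivative-free exponent falls below 4.

## 5 Lower Bounds on Work Complexity

We may assume that a method never repeats a call and that it stops within its work budget on every sequence of answers. We construct an instance consistent with the answers given. On all other calls, the oracle is taken to be exact.

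### 5.1 A Lower Bound when $f\in C_L^{1,1}$

**Theorem 4** *For every $d$, we have $W(\mathcal C,\epsilon)=\Omega(\epsilon^{-p/(1+\alpha)})$. If $d=2$, also $W(\mathcal C,\epsilon)=\Omega(\epsilon^{-1})$.*

*Proof* Let $\sigma_*$ be as in (5). Since $b\le2a$, we have $\sigma_*\ge\epsilon^2$. Put $M=\lceil\sigma_*/\epsilon^2\rceil$, and suppose the budget is at most
$$\min\{128^{-a},8^{-b}\}\,\epsilon^{-p/(1+\alpha)}.$$
Answer every call with value 0 and gradient $2\epsilon e_1$. Call a query *precise* if its effort exceeds $(8\epsilon)^{-b}$. By (5), fewer than $M$ queries are precise.

Divide the circle $\mathbb R/(32M\epsilon\mathbb Z)$ into $2M$ half-open intervals of length $16\epsilon$. Choose $M$ intervals containing neither the first coordinate of a precise query nor that of the output. Let $\phi'=2\epsilon$ outside them. On each chosen interval, let $\phi'$ fall with slope $-1$ to $-6\epsilon$ and return with slope 1.

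The mean of $\phi'$ is zero. With $\phi(0)=0$, the function $\phi$ is therefore periodic, and its oscillation is at most $64M\epsilon^2\le128\sigma_*$. Thus $f(x)=\phi(x_1)$ belongs to $C_1^{1,1}$ and has gap at most 1.

The value answers are valid because every effort satisfies $n^{-\alpha}\ge128\sigma_*$. The gradient answers are exact at precise queries. At the others, their error is at most $8\epsilon\le n^{-1/b}\le n^{-\mu}$. The output has gradient norm $2\epsilon$, so the method fails.

For the second assertion, [9, Theorem 3.2] states that deterministic methods need $\Omega(1/\epsilon)$ exact value and gradient queries on functions in $C_1^{1,1}(\mathbb R^2)$ with $|f|\le1$. Halving such a function normalizes it, and each call costs at least 1. □

### 5.2 Lower Bounds when $f\in\mathcal U_L$

We move the minimizer while the method runs, using the following game. Fix $d\ge3$, $q\in[0,m-2]$ and a large integer $N$. Put
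$$\Lambda=\log(1+N),\qquad H=\frac12+\frac{2+q}{2m}\le1.$$

A walker starts at $0\in\mathbb Z^d$. Time advances by one whenever it steps to a neighboring lattice point. An opponent adaptively announces finitely many queries $(x,\theta)$, with $x\in\mathbb R^d$ and *delay* $\theta\ge0$. A query has *weight* $\min\{1,(\Lambda^6/\theta)^{q/2}\}$, interpreted as 1 if $\theta=0$.

After seeing a query, the walker may take any number of steps. The query is then registered at the current time $t$. It forbids every position-time pair $(c,\tau)$ with
$$\tau>t,\qquad\tau-t\ge\theta,\qquad\|c-x\|^2\le16\Lambda(\tau-t).\tag{7}$$

**Lemma 5** *If the total weight is at most $N/(4\Lambda^6)$, the walker can avoid all forbidden pairs, take at most $N$ steps, and stay in $\mathbb B(0,\bar A)$, where $\bar A=\mathcal O(N^H\Lambda^4)$. It can also ensure that each query of delay zero is registered at distance greater than 1 from the walker.*

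*Proof* *Blocks.* Divide the queries into rounds. The first query opens a round. A later query opens a new round if adding it would bring the weight of the current round's non-opening queries to at least 1. Each round has weight less than 2, and the number of rounds is at most one plus the total weight. Put $T_i=2^i\Lambda^6$, and let $J$ be the largest integer with $T_J\le N$. There are at most $2^J$ rounds.

Store the rounds as in a binary counter, with a level-$i$ block holding $2^i$ consecutive rounds. When an opening query arrives, merge two blocks of equal level into one block of the next level, repeating as long as possible. Then create a level-0 block for the new round. There are never more than two blocks of one level. The *order* of a merge or creation is the level of the block it produces.

*Potential.* Let $w_i=5\sqrt{\Lambda T_i}$ and
$$\Phi_i(z)=\sum\big(w_i/\|z-x\|\big)^m,\qquad\Phi=\sum_{i=0}^J\Phi_i.$$
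The first sum runs over queries in level-$i$ blocks with $\theta\le T_i$. Each has weight at least $2^{-iq/2}$, so there are at most $n_i=4\cdot2^{i(1+q/2)}$ of them. A non-opening query has delay greater than $T_0$, so its arrival leaves $\Phi$ unchanged. Merges and creations can only increase $\Phi$.

For a small constant $c_0\in(0,1)$, set
$$A_i=w_i\big(dn_i(J+1)/c_0\big)^{1/m}=A_02^{iH},\qquad A_0=\mathcal O(\Lambda^4).$$
Let $Y_i$ be independent and uniform on $\mathbb B(0,A_i)$. For every $v$ we have $\mathbb E\|v+Y_i\|^{-m}\le dA_i^{-m}$, since the expectation is largest at $v=0$. Hence
$$\mathbb E\,\Phi_i(v+Y_i)\le c_0/(J+1).\tag{8}$$

We maintain vectors $y_i\in\mathbb B(0,A_i)$, initially zero, such that for every $i$,
$$\mathbb E\sum_{j\ge i}\Phi_j(y_J+\cdots+y_i+Y_{i-1}+\cdots+Y_0)\le c_0\frac{J+1-i}{J+1}.\tag{9}$$
An operation of order $k$ does not affect (9) for $i>k$. We restore it by choosing $y_k,\ldots,y_0$ in turn. A suitable $y_i$ exists because, by (8) and inequality (9) for $i+1$, a uniformly random choice satisfies (9) on average. In particular, the point $z=\sum_iy_i$ satisfies $\Phi(z)\le c_0$.

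*Movement.* After each operation, the walker must pass from the old $z$ to the new point $z'$, both rounded to the lattice. If the order is $k$, then $\|z-z'\|\le A:=2\sum_{i\le k}A_i$. The old potential is at most $c_0$ at both points.

Join $z$ to $z'$ by two segments through a uniform point of $\mathbb B(z,A)$. A uniformly directed ray from $z$ meets $\mathbb B(x,w)$ with probability at most $C_d(w/\|z-x\|)^m$. Seen from $z'$, the intermediate point has direction density at most $2^d$ times the uniform density. The probability of meeting any ball $\mathbb B(x,w_i)$ represented in the old potential is therefore at most $C_d(1+2^d)c_0$. Choose $c_0$ to make this less than 1, and fix a path that avoids all these balls.

The walker follows this path on the lattice within distance $\mathcal O(1)$, using $\mathcal O(A_k)=\mathcal O(2^k\Lambda^4)$ steps. It remains in $\mathbb B(0,\bar A)$ with $\bar A=4\sum_iA_i$.

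*Verification.* Consider a query in a level-$i$ block. From its registration through the move that follows the merging of that block, there are at most $2^{i+1-k}$ moves of each order $k\le i+1$, and none of higher order. Its age throughout is therefore $\mathcal O(2^i\Lambda^5)\le T_i$. By (7), it can forbid a current position only if $\theta\le T_i$, and only within distance $4\sqrt{\Lambda T_i}$ of $x$. Our paths avoid these positions.

The same count bounds the total number of steps by $T_J\le N$. Finally, a query of delay zero opens a round. At its registration, $\Phi(z)<1$ gives $\|z-x\|>w_0$, which proves the last assertion. □

**Theorem 5** *For all $d,\alpha,\mu$, we have $W(\mathcal U,\epsilon)=\tilde\Omega(\epsilon^{-E})$. If $m\ge p$, then $W(\mathcal B,\epsilon)=\tilde\Omega(\epsilon^{-E_B})$.*

*Proof* By Theorem 4, it suffices for the first assertion to prove the exponent $\min\{m,p\}$ when $d\ge3$. Take $q=\min\{b,m-2\}$ and $\rho=7\epsilon$. We will construct $f(\cdot)=\rho^2u(\cdot/\rho)$, and we work in the coordinates of $u$.

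For a call of effort $n$, put $\eta=n^{-1/b}/\rho$. By the definition of $b$, it suffices to give $u$ within $\eta^2$ and $\nabla u$ within $\eta$. Pass the call to the game with delay $\theta=\eta^2/(100\Lambda)$. Since $q\le b$, its weight is at most $(100\Lambda^7)^{q/2}\rho^qn$. Treat the method's output as a final query of delay zero. Lemma 5 then applies whenever the budget is at most
$$N\rho^{-q}\Lambda^{-C},\tag{10}$$
where $C$ is a sufficiently large constant.

*Answers.* Let $h_t$ be the walker's position at time $t$. When time $t$ begins, let $\mathcal R_t$ be the set of pairs $(c,\tau)$, $t\le\tau\le N$, reachable from $(h_t,t)$ inside $\mathbb B(0,\bar A)$ without visiting a pair forbidden so far. These finite sets decrease with $t$. For $(c,\tau)\in\mathcal R_t$, define the *piece*
$$P_{c,\tau,t}(x)=\tau-2t+k(\tau-t)\|x-c\|^2,\qquad k(D)=\frac12-\frac{\log(1+D)}{4\Lambda}\in\Big[\frac14,\frac12\Big].$$
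Let $u_t$ be the minimum of all pieces created through time $t$. Order the pieces by creation time, breaking ties in a fixed way. Answer a query registered at time $t$ with the value and gradient of the first piece attaining $u_t(x)$. Let $\bar t$ be the final time.

*Consistency.* We compare such an answer with the first piece attaining $u_{\bar t}(x)$. If $u_{\bar t}(x)=u_t(x)$, it is the same piece. Otherwise it is some $P_{c,\tau,t'}$ with $t'>t$. Since $(c,\tau)\in\mathcal R_t$,
$$P_{c,\tau,t'}(x)<u_t(x)\le P_{c,\tau,t}(x).$$
Put $D=\tau-t\ge1$. We have
$$k(\tau-t')-k(D)\ge\frac{t'-t}{4\Lambda(1+D)}.$$
These two displays give $\|x-c\|^2<8\Lambda(1+D)\le16\Lambda D$. The query did not forbid $(c,\tau)$, so (7) forces $D<\theta$. Moreover,
$$-t-D\le u_{\bar t}(x)\le u_t(x)\le-t+9\Lambda D.$$
The two values thus differ by at most $10\Lambda D<\eta^2/10$.

The new piece has gradient norm at most $4\sqrt{\Lambda D}$ at $x$. The answering piece has minimum at least $-t$, so its gradient norm at $x$ is at most $\sqrt{18\Lambda D}$. The gradients therefore differ by less than $9\sqrt{\Lambda D}<\eta$.

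*The output is not stationary.* Every piece except $P_{h_{\bar t},\bar t,\bar t}$ has a companion whose center is at distance 1 and whose minimum is lower by 1. If $\tau>t$, use the preceding pair on a path in $\mathcal R_t$. If $\tau=t<\bar t$, use $P_{h_{t+1},t+1,t+1}$. Since $\frac12(4/3)^2<1$, the companion is strictly lower within distance $1/3$ of the original center.

By Lemma 5, the output is farther than 1 from $h_{\bar t}$. Every minimizing piece at the output therefore has its center more than $1/3$ away, and has gradient norm at least $1/6$.

*Smoothing.* Add $j\zeta$ to the $j$th piece. For small $\zeta>0$, the first minimizing piece becomes the unique minimizer near each query and near the output. Let $u$ be the convolution of the resulting minimum with a smooth radial probability density of sufficiently small support. Near these finitely many points, $u$ equals the selected piece plus an arbitrarily small constant. All answers are thus valid, and $\|\nabla f\|\ge\rho/6>\epsilon$ at the output.

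Each piece minus $\|x\|^2/2$ is concave. Minima and convolution preserve this property, so $f\in\mathcal U_1$. Also $u(0)\le1$ and $u\ge-N$. Since all centers lie in $\mathbb B(0,\bar A)$, we have $u>u(0)$ outside $\mathbb B(0,\bar A+3\sqrt N)$.

*Choice of $N$.* Taking $N=\lfloor\rho^{-2}\rfloor-1$ gives an instance in $\mathcal U$. The budget (10) then has exponent $2+q=\min\{p,m\}$.

If $m\ge p$, then $q=b$ and $H=(m+p)/(2m)>1/2$. Take $N=\lfloor(\epsilon\log^5(1/\epsilon))^{-1/H}\rfloor$. For small $\epsilon$, both $\rho^2(N+1)$ and $\rho(\bar A+3\sqrt N)$ are below 1, so the instance belongs to $\mathcal B$. Now (10) has exponent $b+2m/(m+p)=E_B$. □

## 6 Concluding Remarks

Under an upper curvature bound, the exponent $2+b$ is optimal for deterministic methods exactly when $d\ge3+b$. Below that threshold, APTM attains the smaller optimal exponent $E$. At and above it, a bounded level set lowers the optimal exponent to $E_B$. These conclusions have three limits.

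1. For Lipschitz gradients, we have not determined the optimal exponent when $d\ge3$ and $d-1>p/(1+\alpha)$. The functions in Theorem 5 have large negative curvature, and Theorem 3 shows that this lower bound cannot extend to $\mathcal C$ in general.
2. As in [8], only oracle effort is counted. Our constants grow at least exponentially with $d$, and the gain $\kappa$ in Theorem 3 is small.
3. The lower bounds concern deterministic methods that know only (FE) and (GE) about the errors. Randomization, or the structure of a particular quadrature rule, may permit further savings.

## References

1. Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.
2. S. Bubeck and D. Mikulincer. How to trap a gradient flow. arXiv:2001.02968.
3. Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.
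4. S. Chewi, S. Bubeck, and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. arXiv:2209.07513.
5. J. H. Conway. The angel problem. In *Games of No Chance*. Cambridge University Press, 1996.
6. M. B. Giles. Multilevel Monte Carlo methods. *Acta Numerica*, 24, 2015.
7. V. Guillemin and A. Pollack. *Differential Topology*. Prentice-Hall, 1974.
8. F. S. Hashemi, R. Pasupathy, and M. R. Taaffe. The adaptive sampling gradient method: Optimizing smooth functions with an inexact oracle. *Optimization Online*, 2017.
9. A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157. Extended abstract in *COLT*, 2023.
10. Y. Liu and S. Davanloo Tajbakhsh. Stochastic optimization algorithms for problems with controllable biased oracles. arXiv:2306.07810.
11. D. C. Llewellyn, C. Tovey, and M. Trick. Local optimization on graphs. *Discrete Applied Mathematics*, 23, 1989.
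12. W. Ou, A. Paudice, and X. Wang. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.
13. A. Paing and A. Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418.
14. G. Van Dessel and F. Glineur. Optimal inexactness schedules for tunable oracle-based methods. *Optimization Methods and Software*, 2024.
15. S. A. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 3, 1993.
16. H. Zhou, C. Liu, and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
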